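# Regularization at the noise level for nonexpansive mappings and a characterization of superreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a known bounded closed convex subset of a Banach space, and suppose that $T$ can be evaluated only with an error of at most $\delta$. We ask what residual $\|x-Tx\|$ can be guaranteed with a number of evaluations bounded independently of $T$. In every superreflexive space, we give a regularization algorithm that reaches $2\delta+\varepsilon$ for any $\varepsilon>0$. Our bound on its number of evaluations is explicit, but exponentially large. Conversely, every space that is not superreflexive has an equivalent norm and a bounded closed convex set on which no such method reaches $O(\delta)$. In an infinite-dimensional space, the worst case over all equivalent norms and all sets of diameter at most one is, for small $\delta$, exactly $2\delta$ if the space is superreflexive, and of order $\delta\log(1/\delta)$ otherwise.

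**Keywords:** nonexpansive mapping, regularization, stability, superreflexive Banach space, inexact evaluation

## 1 Introduction

Throughout, $E$ is a real Banach space with norm $\|\cdot\|$, and $C$ is a nonempty closed convex subset of $E$. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We are concerned with the equation

$$x-Tx=0 \tag{1.1}$$

when $T$ is known only approximately.

The classical stability results for (1.1) require the errors to vanish quickly. Rockafellar [1] assumed summable errors in the proximal point algorithm. For a finite family of nonexpansive mappings, Kim and Tuyen [2] studied the regularized algorithm

$$r_n\sum_i B_i^n(z_{n+1})+z_{n+1}=t_nu+(1-t_n)z_n, \tag{1.2}$$

where $B_i^n=I-T_i^nQ_{C_i^n}$ is built from perturbed mappings and retractions onto perturbed sets. They proved strong convergence in uniformly convex and uniformly smooth spaces with a weakly sequentially continuous duality mapping. Their error bounds must remain summable after multiplication by $r_n\to\infty$.

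Suppose instead that the error stays at a fixed level $\delta>0$, and let $C$ have diameter $D\ge\delta$. The fixed points can no longer be located, since for every $z\in C$ the contraction $x\mapsto x+(\delta/D)(z-x)$ is within $\delta$ of the identity. The natural aim of regularization is then to solve (1.1) as accurately as it is known, that is, to find $x$ with

$$\|x-Tx\|=O(\delta). \tag{1.3}$$

The estimates of Bravo, Cominetti and Pavez-Signé [3] for the inexact Krasnosel'skii–Mann iteration give a residual of order $\sqrt{D\delta}$. Recently, Lee [4] showed that a version of the dual Halpern iteration of Yoon, Kim, Suh and Ryu [5] satisfies

$$\|x_N-Tx_N\|=O(D/N+\delta\log N) \tag{1.4}$$

in every normed space. This gives the order $\delta\log(D/\delta)$, the best estimate that we know in the literature for the spaces of [2]. In finite dimensions, Phu [6] obtained displacement bounds of the order of the additive error for roughly contractive mappings. For the related problem with Lipschitz constant larger than one, see [7–9].

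In this article, we determine the Banach spaces in which (1.3) can be reached, for every equivalent norm, with a number of evaluations bounded independently of $T$. They are exactly the superreflexive spaces. In such a space the residual $2\delta+\varepsilon$ is attainable on every known bounded closed convex set (Theorem 3.1). No smoothness, continuity of the duality mapping or retraction is needed. In any other space there are an equivalent norm and a single set on which every method loses a power of $\log(1/\delta)$ (Theorem 3.8). If the norm and the set may depend on $\delta$, the full logarithm is lost (Theorem 3.10).

We count evaluations only, as is usual in information-based complexity [10, 11], and we do not claim that the algorithm is efficient. It combines Halpern's iteration [12], with weights as in [13], Nadler's selection step [14], and a rule for revising earlier choices. The converse uses the bases of Brunel and Sucheston [15], which Ostrovskii and Randrianantoanina [16] applied to embedding problems. It also uses a truncation of monotone sequences in the spirit of Goebel's examples [7].

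## 2 Preliminaries

**Definition 2.1.** A normed space $Z$ embeds in $E$ with distortion $c$ if there is a linear map $U:Z\to E$ with $\|z\|\le\|Uz\|\le c\|z\|$. A space is finitely representable in $E$ if each of its finite-dimensional subspaces embeds in $E$ with every distortion $c>1$. The space $E$ is superreflexive if every Banach space finitely representable in $E$ is reflexive.

A space is superreflexive if and only if it has an equivalent uniformly convex norm [17]. In the next lemma, $G$ is a multiple of a power of such a norm.

**Lemma 2.2.** [18] *If $E$ is superreflexive, there are $q\ge2$, $\kappa>0$ and a continuous convex function $G$ on $E$ such that, for all $x,y\in E$,*

$$0\le G(x)\le\kappa\|x\|^q,\qquad G(x)+G(y)-2G\Big(\frac{x+y}2\Big)\ge\|x-y\|^q. \tag{2.1}$$

**Lemma 2.3.** [15, 16] *If $E$ is not superreflexive, some space finitely representable in $E$ has a basis $(f_i)$ with the following properties. The norm of a finite sum $\sum a_if_i$ equals that of $\sum a_if_{k_i}$ whenever $k_1<k_2<\cdots$. It does not increase when two adjacent coefficients $a_k,a_{k+1}$ are replaced by $a_k+a_{k+1},0$.*

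**Definition 2.4.** A $\delta$-evaluation of $T$ at $x\in C$ returns an arbitrary $w\in E$ with $\|w-Tx\|\le\delta$. An $N$-step method makes at most $N$ such evaluations and returns a point $\hat x\in C$. Each point may depend in any way on $C$, $\delta$, the norm and the previous answers. We put

$$\Phi_N(C,\delta)=\inf\,\sup\|\hat x-T\hat x\|,\qquad \Phi(C,\delta)=\inf_N\Phi_N(C,\delta). \tag{2.2}$$

Here the first infimum is over all $N$-step methods, and the supremum is over all nonexpansive $T:C\to C$ and all admissible answers. Both quantities are nondecreasing in $\delta$.

**Definition 2.5.** A function $\nu$ on the finite real sequences is called a variation norm if it is a norm on each $\mathbb R^d$, $\nu((1))=1$, and

(i) $\nu$ is unchanged when a term is repeated in place, when a zero is added at either end, or when the order is reversed;

(ii) $\nu$ does not increase when a term is deleted.

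Clearly $\|g\|_\infty\le\nu(g)$. For a list of finite sequences we write

$$\nu[g^1,\dots,g^n]=\nu(g^1,0,g^2,0,\dots,0,g^n).$$

By (i), this number is unchanged when zero sequences are inserted in the list. By (ii) and convexity, it does not increase when a member is deleted or multiplied by a number in $[0,1]$. In particular,

$$\max_j\nu(g^j)\le\nu[g^1,\dots,g^n]\le\sum_j\nu(g^j). \tag{2.3}$$

Let $\lambda(n)=\nu[(1),\dots,(1)]$, with $n$ members. The function $\lambda$ is nondecreasing and subadditive. Moreover,

$$\nu[g^1,\dots,g^n]\ge\lambda(n)/2\quad\text{if }\|g^j\|_\infty\ge1\text{ for all }j. \tag{2.4}$$

Indeed, after a global change of sign, at least $\lceil n/2\rceil$ members contain a term $\ge1$. Deleting and scaling gives the lower bound $\lambda(\lceil n/2\rceil)\ge\lambda(n)/2$.

## 3 Main results

First, let $E$ be superreflexive and let $G$ be given by Lemma 2.2. Fix $u\in C$ and $D,\delta,\varepsilon>0$, and put

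$$L=\lceil16D/\varepsilon\rceil,\qquad \eta=\varepsilon/L,\qquad t_k=2/(k+2).$$

The following algorithm keeps points $x_0,\dots,x_k$ and estimates $y_i$ of $Tx_i$ for $i<k$. It starts with $k=0$ and $x_0=u$.

*Step 1.* Evaluate $T$ at $x_k$ and call the answer $w_k$. Let $\mathcal H$ be the set of all nonexpansive $S:C\to C$ that agree to within $\delta$ with every answer received so far, including the answers at discarded points.

*Step 2.* Call an index $i<k$ refuted if no $S\in\mathcal H$ satisfies $\|Sx_i-y_i\|\le\eta$. If there is a refuted index, replace $k$ by the least one, and discard $y_k$ and all points of larger index.

*Step 3.* Let $y_k$ minimize $G(y-w_k)$ over

$$Y_k=\overline{\{Sx_k:S\in\mathcal H\}}\cap\{y:\|y-y_{k-1}\|\le\|x_k-x_{k-1}\|+\eta\}, \tag{3.1}$$

where the second set is omitted if $k=0$.

*Step 4.* If $k=L$, return $x_L$. Otherwise put

$$x_{k+1}=t_{k+1}u+(1-t_{k+1})y_k, \tag{3.2}$$

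increase $k$ by one, and go to Step 1.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a superreflexive Banach space $E$, and let $T:C\to C$ be nonexpansive. The algorithm is well defined and stops after at most*

$$(L+1)\big(1+\kappa(\delta/\eta)^q\big)^{L+1} \tag{3.3}$$

*$\delta$-evaluations. Moreover:*

*(i) if $\operatorname{diam}C\le D$, then $\|x_L-Tx_L\|\le2\delta+\varepsilon$;*

*(ii) if $T$ has a fixed point $z$ with $\|u-z\|\le D$, then $\|x_L-Tx_L\|\le4\delta+\varepsilon$, even when $C$ is unbounded.*

*In particular, $\Phi(C,\delta)\le2\delta$ whenever $C$ is bounded.*

*Proof.* The set $\mathcal H$ is convex, contains $T$, and decreases during the run. Hence $Y_k$ is a closed convex subset of $C$ lying within $\delta$ of $w_k$.

Clearly $Y_0\ne\emptyset$. If $k\ge1$ in Step 3, then $k-1$ is not refuted. So some $S\in\mathcal H$ satisfies $\|Sx_{k-1}-y_{k-1}\|\le\eta$, and then $Sx_k\in Y_k$. By reflexivity and (2.1), the minimizer $y_k$ exists and is unique. It satisfies

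$$\|y_k-Tx_k\|\le2\delta. \tag{3.4}$$

To count the evaluations, consider the choices of $y_k$ made after one choice of $y_{k-1}$ and before the next one, if any. For $k=0$, consider the whole run. At these choices $x_k,w_k,x_{k-1},y_{k-1}$ are the same, so the sets $Y_k$ decrease.

Let $y,y'$ be two successive choices. The second follows a refutation of the first, so $\|y'-y\|\ge\eta$. Their midpoint belongs to the set over which $y$ was a minimizer. Thus (2.1) gives

$$G(y'-w_k)\ge G(y-w_k)+\eta^q.$$

These values lie in $[0,\kappa\delta^q]$, so there are at most $M=1+\kappa(\delta/\eta)^q$ such choices. By induction, $y_k$ is chosen at most $M^{k+1}$ times in total. Each evaluation is followed by exactly one choice, which proves (3.3).

Now consider the final chain $x_0,y_0,\dots,x_L,y_L$, and define $x_{L+1}$ by (3.2). We claim that

$$\|y_k-u\|\le2D+\gamma(k+3), \tag{3.5}$$

with $\gamma=0$ in case (i) and $\gamma=2\delta/3$ in case (ii). The first case is obvious. In the second, suppose that $\|x_k-z\|\le D+\gamma k$, which holds for $k=0$. Then $\|y_k-z\|\le D+\gamma(k+3)$ by (3.4), and $\|x_{k+1}-z\|\le D+\gamma(k+1)$ by (3.2). This proves (3.5).

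Put $s_k=\|x_{k+1}-x_k\|$. We have

$$x_{k+1}-x_k=\frac{2(y_k-u)}{(k+2)(k+3)}+\frac{k}{k+2}(y_k-y_{k-1}),$$

where the last term is absent for $k=0$. By (3.1) and (3.5),

$$(k+1)(k+2)s_k\le k(k+1)s_{k-1}+k(k+1)\eta+4D+2\gamma(k+1).$$

Summing over $0\le k\le L$ gives $s_L\le L\eta/3+4D/(L+2)+\gamma$. Also,

$$\|x_{L+1}-y_L\|=t_{L+1}\|y_L-u\|\le\frac{4D}{L+3}+2\gamma.$$

Together with (3.4), these estimates yield

$$\|x_L-Tx_L\|\le2\delta+3\gamma+\frac{8D}{L+2}+\frac{L\eta}3\le2\delta+3\gamma+\varepsilon.\qquad\square$$

**Remark 3.2.** In the setting of [2], let $T:E\to E$ be the average of the mappings $T_iQ_{C_i}$, and let $z$ be a common fixed point with $\|u-z\|\le D$. For $\varepsilon=\delta\le D$, the induction above applies to every chain formed during the run, and keeps all evaluations within $13D$ of $z$. So if the perturbed mappings $T_i^nQ_{C_i^n}$ are accurate to $\delta$ on that ball, we obtain $\|x_L-Tx_L\|\le5\delta$. The perturbations need not tend to zero.

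Next, we turn to the converse, for which we need five lemmas.

**Lemma 3.3.** *If $E$ is not superreflexive, there are a variation norm $\nu$, an integer $m\ge2$ and a constant $c$ such that*

*(i) $\lambda(m^k)\ge4^k$ for all $k$;*

*(ii) every $(\mathbb R^d,\nu)$ embeds with distortion $c$ in every closed finite-codimensional subspace of $E$.*

*Proof.* With the basis of Lemma 2.3 and $g_0=g_{d+1}=0$, put

$$\nu_0(g_1,\dots,g_d)=\Big\|\sum_{i=1}^{d+1}(g_i-g_{i-1})f_i\Big\|\Big/\|f_1-f_2\|.$$

Repeating a term or adding a zero at an end inserts a zero coefficient. Deleting a term merges two adjacent coefficients. Hence $\nu(g)=\max\{\nu_0(g),\nu_0(\check g)\}$ is a variation norm, where $\check g$ is $g$ reversed. Since $\nu(g)\le\nu_0(g,0,\check g)\le2\nu(g)$, the spaces $(\mathbb R^d,\nu)$ embed in $E$ with a common distortion.

If some $m$ satisfies $\lambda(ml)>4\lambda(l)$ for all $l$, then (i) holds. Otherwise, for each $m$ choose $l$ with $\lambda(ml)\le4\lambda(l)$, and let $g=(1,0,1,\dots,0,1)/\lambda(l)$, with $l$ ones. Separating the positive and negative coefficients gives

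$$\|a\|_\infty\le\nu[a_1g,\dots,a_mg]\le8\|a\|_\infty .$$

Thus the spaces $\ell_\infty^m$, and hence all finite-dimensional normed spaces, embed in $E$ with a common distortion. In this case we replace $\nu$ by the variation norm $\frac12\sum_{i=0}^d|g_{i+1}-g_i|$. It has $\lambda(n)=n$, so (i) holds with $m=4$.

In both cases, let $c_0$ be the common distortion. Let $E_0$ be a closed finite-codimensional subspace, and let $R$ be a bounded finite-rank projection with kernel $E_0$. Take an embedding $U$ of $(\mathbb R^{d'},\nu)$ with distortion $c_0$, and let $s^i=(1,\dots,1,0,\dots,0)$, with $i$ ones.

The vectors $RUs^i$ lie in a compact set independent of $d'$. For large $d'$, there are therefore $i_0<\dots<i_d$ for which these vectors are mutually within $1/(2d)$. The map $Vg=\sum_{l=1}^d g_l(s^{i_l}-s^{i_{l-1}})$ preserves $\nu$, and $\|RUVg\|\le\nu(g)/2$. So $2(I-R)UV$ embeds $(\mathbb R^d,\nu)$ in $E_0$ with distortion $2c_0+1$. $\square$

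Fix a variation norm $\nu$ and integers $n,N\ge1$. List the words of length at most $N+1$ in an alphabet of $3n+1$ letters in dictionary order, as $\omega_0=\emptyset,\omega_1,\dots,\omega_d$. Let $X=(\mathbb R^d,\nu)$.

We identify a probability measure $v$ on the words with the vector

$$\big(v(\{\omega_i,\dots,\omega_d\})\big)_{i=1}^d\in X.$$

These vectors form a simplex $\Delta$. Its vertices are the point masses $e_\sigma$, and $e_\emptyset=0$. Up to sign, a difference of two vertices is a block of consecutive ones, so $\operatorname{diam}\Delta\le1$.

The words beginning with a nonempty word $\sigma$ are consecutive, say $\omega_i,\dots,\omega_{i'-1}$. For $g\in X$ put $g[\sigma]=g_i-g_{i'}$, where $g_{d+1}=0$. If $v\in\Delta$, then $v[\sigma]$ is the mass of the words beginning with $\sigma$, and we set $v[\emptyset]=1$. For $h,v\in\Delta$, write $h\preceq v$ if $h[\sigma]\le v[\sigma]$ for all $\sigma$.

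Let $\varphi(t)=\min\{1,\max\{0,4t-1\}\}$, and let $\sigma|i$ be the prefix of $\sigma$ of length $i$. For a word $\sigma$ of length $l\ge1$ and $v\in\Delta$, let $\psi_\sigma(v)$ be the probability measure on the prefixes of $\sigma$ determined by

$$\psi_\sigma(v)[\sigma|i]=\varphi\big(v[\sigma|(i-1)]\big),\qquad1\le i\le l. \tag{3.6}$$

It exists because the right-hand side lies in $[0,1]$ and is nonincreasing in $i$.

**Lemma 3.4.** *For all $v,v',h\in\Delta$ and every nonempty word $\sigma$:*

*(i) $\nu(\psi_\sigma(v)-\psi_\sigma(v'))\le8\nu(v-v')$;*

*(ii) $\psi_\sigma(v)\preceq e_\sigma$;*

*(iii) if $\tau$ is a prefix of $\sigma$ and $v[\tau]\le1/4$, then $\psi_\sigma(v)=\psi_\tau(v)$;*

*(iv) if $v[\sigma]\le1/4$ and $h\preceq v$, then $\|\psi_\sigma(v)-h\|_\infty\ge1/4$.*

*Proof.* Let $g=v-v'$, $\xi=(v[\sigma|i])_{i=1}^l$ and $\xi'=(v'[\sigma|i])_{i=1}^l$. The intervals of words beginning with $\sigma|i$ are nested, so their left ends increase and their right ends do not increase. Hence $\xi-\xi'$ is a subsequence of $g$ minus a reversed subsequence of $(g,0)$ with possible repetitions. It follows that $\nu(\xi-\xi')\le2\nu(g)$.

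Applying $\varphi$ termwise, we have

$$\varphi(\xi)-\varphi(\xi')=4\int_0^1\mathbf 1_{I_t}\,(\xi-\xi')\,dt,\qquad I_t=\{i:\tfrac14<t\xi_i+(1-t)\xi_i'<\tfrac12\}.$$

Each $I_t$ is an interval, since $\xi$ and $\xi'$ are nonincreasing. Multiplication by $\mathbf 1_{I_t}$ therefore does not increase $\nu$, and $\nu(\varphi(\xi)-\varphi(\xi'))\le8\nu(g)$. The vector $\psi_\sigma(v)-\psi_\sigma(v')$ arises from $\varphi(\xi)-\varphi(\xi')$ by deleting the last term, adding zeros at the ends and repeating terms. This proves (i).

Statements (ii) and (iii) follow directly from (3.6). For (iv), take the largest $i$ with $v[\sigma|i]\ge1/2$. Then $i<l$, and $\tau=\sigma|(i+1)$ satisfies $\psi_\sigma(v)[\tau]=1$ and $h[\tau]\le v[\tau]<1/2$. Since $|g[\tau]|\le2\|g\|_\infty$ for every $g\in X$, (iv) follows. $\square$

The next lemma runs $n$ copies of this construction at geometrically spaced speeds. One error vector hides the word $\sigma$ from all copies, while each copy contributes to the residual. For $a=(a_0,\dots,a_{n-1})\in X^n$ and $0\le p<n$, let $R_pa=(a_0,\dots,a_p,0,\dots,0)$.

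**Lemma 3.5.** *Let $P,Q$ be norms on $X^n$, and let $m,\alpha\ge1$ and $\beta>0$. Suppose that, for all $a,b\in X^n$, $g\in X$ and $p$,*

*(a) $\frac12\max_j\nu(a_j)\le P(a)\le3n^2\max_j\nu(a_j)$, $\ P(R_pa)\le mP(a)$, and $P(g,\dots,g)\le\alpha\nu(g)$;*

*(b) $Q(b)\le\sum_j\nu(b_j)$, $\ Q(R_pb)\le Q(b)$, and $Q(b)\ge\beta$ whenever $\|b_j\|_\infty\ge1$ for all $j$.*

*Let $0<\delta\le8^{-n}$. Then $Z=X^n\times X^n$ has a norm that is within a factor $m+16$ of a multiple of $P(a)+Q(b)$, and a compact convex subset $K\ni0$ of diameter at most one, such that*

$$\Phi_N(K,\delta)\ge\frac{\beta\delta}{32(m+16)\alpha}. \tag{3.7}$$

*Proof.* Put $r_j=2^{j-n}$ and $\Lambda a=((1-r_j)a_j)_j$. Define

$$|(a,b)|=\sup_{s=0,1,2,\dots}\Big\{P(\Lambda^sa)+Q(\Lambda^sb)+\sum_jsr_j(1-r_j)^{s-1}\nu(a_j)\Big\}. \tag{3.8}$$

Since $(1-r_j)^s$ is nonincreasing in $j$, the operator $\Lambda^s$ is a convex combination of $0$ and the $R_p$. Since $r_j\le1/2$,

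$$\sum_jsr_j(1-r_j)^{s-1}\le2\sum_jsr_je^{-sr_j}\le2\sum_j\min\Big\{sr_j,\frac1{sr_j}\Big\}\le8$$

for $s\ge1$. Thus (3.8) is a norm, and

$$P(a)+Q(b)\le|(a,b)|\le(m+16)P(a)+Q(b). \tag{3.9}$$

For $(a,b)\in Z$ write $v_j=r_ja_j$ and $h_j=8r_jb_j$, and let

$$K=\{(a,b):v_j,h_j\in\Delta\text{ and }h_j\preceq v_j\text{ for all }j\}.$$

This set is compact and convex and contains $0$. By (3.9), its diameter is at most

$$(m+16)3n^22^n+2^n\le(m+16)8^n .$$

For a nonempty word $\sigma$, define

$$T_\sigma(a,b)=\Big(\Lambda a+(e_\sigma,\dots,e_\sigma),\ \Lambda b+\tfrac18\big(\psi_\sigma(v_j)\big)_j\Big). \tag{3.10}$$

This mapping replaces $v_j$ by $(1-r_j)v_j+r_je_\sigma$, and $h_j$ by $(1-r_j)h_j+r_j\psi_\sigma(v_j)$. By Lemma 3.4(ii), it maps $K$ into $K$.

If two points of $K$ differ by $(a,b)$, their images differ by $(\Lambda a,\Lambda b+f)$, where $\nu(f_j)\le r_j\nu(a_j)$ by Lemma 3.4(i). For this difference, the $s$th expression in (3.8) is at most

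$$P(\Lambda^{s+1}a)+Q(\Lambda^{s+1}b)+\sum_j(s+1)r_j(1-r_j)^s\nu(a_j)\le|(a,b)|.$$

Hence $T_\sigma$ is nonexpansive.

Now take any method, which we may assume makes exactly $N$ evaluations. Let $x^1,\dots,x^N$ be its evaluation points and $x^{N+1}$ its output. We construct the answers together with words $\tau_0=\emptyset,\tau_1,\dots,\tau_{N+1}$.

Suppose that $\tau_{t-1}$ is chosen and that the method presents $x^t$, with components $v_j^t,h_j^t$. Each $v_j^t$ satisfies $v_j^t[\tau]>1/4$ for at most three one-letter extensions $\tau$ of $\tau_{t-1}$. As there are $3n+1$ letters, we can choose an extension $\tau_t$ with

$$v_j^t[\tau_t]\le1/4\quad\text{for all }j. \tag{3.11}$$

If $t\le N$, we answer $T_{\tau_t}x^t$. At the end, we put $\sigma=\tau_{N+1}$.

By (3.11) and Lemma 3.4(iii),

$$T_\sigma x^t-T_{\tau_t}x^t=\big((e_\sigma-e_{\tau_t},\dots,e_\sigma-e_{\tau_t}),0\big).$$

This vector has norm at most $(m+16)\alpha$. So every answer is an evaluation of $T_\sigma$ with error at most $(m+16)\alpha$.

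The second component of $T_\sigma x^{N+1}-x^{N+1}$ has the entries $\frac18(\psi_\sigma(v_j^{N+1})-h_j^{N+1})$. Each has supremum norm at least $1/32$, by (3.11) and Lemma 3.4(iv). By (b) and (3.9), the residual is at least $\beta/32$. It remains to multiply the norm (3.8) by $\delta/((m+16)\alpha)$. $\square$

To obtain a single equivalent norm for all $\delta$, we need $\beta/\alpha\to\infty$ while the distortion stays bounded. The following choice of $P$ provides this.

**Lemma 3.6.** *Let $m\ge2$ and $k\ge1$ be integers, and let $n=m^k$. There is a linear map $a\mapsto c(a)$ from $X^n$ to finite lists of elements of $X$ such that $P(a)=\nu[c(a)]$ satisfies condition (a) of Lemma 3.5 with this $m$ and with $\alpha=2^k$.*

*Proof.* Write $j^{(i)}=m^i\lfloor j/m^i\rfloor$. For $0\le i<k$ and each multiple $j$ of $m^i$ with $0\le j<n$, put

$$c_{i,j}=2^i(a_j-a_{j^{(i+1)}}),$$

and put $c_{k,0}=2^ka_0$. Let $c(a)$ list these vectors in order of increasing $i$, and then of increasing $j$. Telescoping gives

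$$a_{j^{(i)}}=\sum_{l=i}^k2^{-l}c_{l,j^{(l)}}. \tag{3.12}$$

By (2.3), it follows that $\nu(a_j)\le2P(a)$. Also by (2.3),

$$P(a)\le(2k+1)n\max_j\nu(a_j)\le3n^2\max_j\nu(a_j).$$

If $a=(g,\dots,g)$, only $c_{k,0}$ can be nonzero, so $P(a)=2^k\nu(g)$.

It remains to estimate $P(R_pa)$. The member of $c(R_pa)$ at position $(i,j)$ equals $c_{i,j}$ if $j\le p$, and vanishes if $j^{(i+1)}>p$. These positions together contribute at most $P(a)$.

At the remaining positions, $i<k$ and $j=p^{(i+1)}+tm^i$ with $1\le t\le m-1$. By (3.12), the member there is

$$-2^ia_{p^{(i+1)}}=-\sum_{l=1}^{k-i}2^{-l}c_{i+l,\,p^{(i+l)}}.$$

For fixed $t$ and $l$, at most one vector $c_{i+l,\,p^{(i+l)}}$ occurs for each $i$. These vectors form a sublist of $c(a)$ in its original order, so they contribute at most $2^{-l}P(a)$. Summing over $t$ and $l$ gives $P(R_pa)\le P(a)+(m-1)P(a)$. $\square$

**Lemma 3.7.** *Let $(Z_l,|\cdot|_l)$, $l\ge1$, be finite-dimensional spaces that embed with a common distortion $c$ in every closed finite-codimensional subspace of $E$. Let $K_l\subset Z_l$ be compact and convex, with $0\in K_l$ and $\operatorname{diam}K_l\le1$. Then $E$ has an equivalent norm and a closed convex subset $C$ such that, in this norm, $\operatorname{diam}C\le1$ and*

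$$\Phi_N(C,\delta)\ge\Phi_N(K_l,\delta)\quad\text{for all }l,N,\delta.$$

*Proof.* We place the spaces $Z_l$ in $E$ by Mazur's construction, scaled so that $2\|z\|\le|z|_l\le2c\|z\|$. After placing $Z_1,\dots,Z_l$, choose finitely many norm-one functionals whose maximum modulus is at least $\|z\|/2$ at each $z\in Z_1+\dots+Z_l$. Place all later spaces in their common kernel.

On the closed span $Y$ of the $Z_l$, the partial sum projections have norm at most $2$. So the coordinate projections $\Pi_l:Y\to Z_l$ have norm at most $4$.

For each $l$ and each $f$ in the dual unit ball of $(Z_l,|\cdot|_l)$, extend $f\circ\Pi_l$ to a functional $\tilde f$ on $E$ of norm at most $8c$. Then

$$\|x\|'=\max\{\|x\|,\ \sup|\tilde f(x)|\}$$

is an equivalent norm. On $Y$ it equals $\max\{\|x\|,\sup_l|\Pi_lx|_l\}$. It therefore agrees with $|\cdot|_l$ on $Z_l$ and makes every $\Pi_l$ nonexpansive.

Let $C$ be the closed convex hull of $\bigcup_lK_l$. Then $\Pi_lC=K_l$, and $\|x\|\le1/2$ on $C$. Hence $C$ has diameter at most one in the new norm.

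If $T:K_l\to K_l$ is nonexpansive, so is $T\Pi_l:C\to C$, and

$$\|x-T\Pi_lx\|'\ge|\Pi_lx-T\Pi_lx|_l .$$

Applying $\Pi_l$ to all points produced by a method for $C$ thus gives a method for $K_l$ whose worst residual is no larger. $\square$

**Theorem 3.8.** *Let $E$ be a Banach space that is not superreflexive.*

*(i) There are an equivalent norm on $E$, a closed convex set $C$ of diameter at most one, and constants $c_1,\theta>0$ such that*

$$\Phi(C,\delta)\ge c_1\,\delta\,(\log(1/\delta))^\theta\quad\text{for all sufficiently small }\delta>0.$$

*(ii) For each $\delta\in(0,1/8]$, there are an equivalent norm and a closed convex set $C$ of diameter at most one, both depending on $\delta$, such that*

$$\Phi(C,\delta)\ge\frac{\delta}{544}\lfloor\log_8(1/\delta)\rfloor .$$

*In both parts, nonexpansiveness, diameters, errors and residuals refer to the new norm.*

*Proof.* Take $\nu$, $m$ and $c$ from Lemma 3.3.

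(i) For integers $i\ge m$ and $N\ge1$, let $n=m^k$ be the largest power of $m$ not exceeding $i$. Apply Lemma 3.5 with $\delta=8^{-i}$, with $P$ from Lemma 3.6, and with $Q(b)=\nu[b_0,\dots,b_{n-1}]$. Here $\alpha=2^k$. By (2.4) and Lemma 3.3(i), we may take $\beta=4^k/2$.

Put $\theta=\log2/\log m$, so that $2^k>i^\theta/2$. We obtain sets $K_{i,N}\subset Z_{i,N}$ with

$$\Phi_N(K_{i,N},8^{-i})\ge\frac{8^{-i}i^\theta}{128(m+16)}.$$

The joined list satisfies $\frac12(P(a)+Q(b))\le\nu[c(a),b]\le P(a)+Q(b)$. So every $Z_{i,N}$ embeds with distortion $2(m+16)c$ in every closed finite-codimensional subspace of $E$.

Apply Lemma 3.7 to this countable family. Since $N$ is arbitrary, the same lower bound holds for $\Phi(C,8^{-i})$, for all $i\ge m$. Monotonicity in $\delta$ gives (i).

(ii) Let $n=\lfloor\log_8(1/\delta)\rfloor$. For each $N$, apply Lemma 3.5 with

$$P(a)=\max_j\nu(a_j),\qquad Q(b)=\sum_j\nu(b_j).$$

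Its hypotheses hold with $1$ in place of $m$, with $\alpha=1$ and with $\beta=n$. We obtain sets $K_N\subset Z_N$ with $\Phi_N(K_N,\delta)\ge n\delta/544$. By (2.3), $P(a)+Q(b)$ is equivalent to $\nu[a,b]$ with constants depending only on $n$. Hence Lemma 3.7 applies to the family $(Z_N)$ and gives (ii). $\square$

Superreflexivity is preserved by equivalent norms. Theorems 3.1 and 3.8(i) therefore give the following characterization.

**Theorem 3.9.** *For a real Banach space $E$, the following are equivalent:*

*(i) $E$ is superreflexive;*

*(ii) for every equivalent norm, every nonempty bounded closed convex $C\subset E$ and every $\delta>0$, we have $\Phi(C,\delta)\le2\delta$;*

*(iii) for every equivalent norm and every nonempty bounded closed convex $C\subset E$, we have $\Phi(C,\delta)=O(\delta)$ as $\delta\to0$.*

Finally, we show that the worst case over equivalent norms has no intermediate behavior. Let $\Phi_E(\delta)$ be the supremum of $\Phi(C,\delta)$ over all equivalent norms on $E$ and all closed convex sets $C$ of diameter at most one in the chosen norm.

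**Theorem 3.10.** *Let $E$ be an infinite-dimensional Banach space and let $0<\delta\le1/8$. If $E$ is superreflexive, then $\Phi_E(\delta)=2\delta$. Otherwise,*

$$\frac{\delta}{544}\lfloor\log_8(1/\delta)\rfloor\le\Phi_E(\delta)\le15\,\delta\lceil\log_2(1/\delta)\rceil. \tag{3.13}$$

*Proof.* In view of Theorems 3.1 and 3.8(ii), two inequalities remain.

To prove $\Phi_E(\delta)\ge2\delta$, take a normalized basic sequence $(f_k)_{k\ge0}$ in $E$, with uniformly bounded biorthogonal functionals $f_k^*\in E^*$. Put

$$\|x\|'=\delta\max\Big\{\tfrac12\|x\|,\ \sup_{k\ge1}|2f_k^*(x)-f_0^*(x)|\Big\},\qquad C=\overline{\operatorname{conv}}\{f_0+f_k:k\ge1\}.$$

Then $\|x\|'\le\delta$ on $C$. So $\operatorname{diam}C\le1$, and the answer $0$ is admissible for every constant mapping $T\equiv f_0+f_k$. For any output $x\in C$, we have $f_k^*(x)\to0$, and therefore

$$\|x-f_0-f_k\|'\ge2\delta(1-f_k^*(x))\to2\delta .$$

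The upper bound in (3.13) has the order given by Lee's estimate (1.4). For completeness, we prove it for self-mappings of $C$, using recursive regularization as in [19]. Replacing each answer by a point of $C$ within $2\delta$ of it, we may assume that the answers lie in $C$ and have error at most $3\delta$.

Let $k=\lceil\log_2(1/\delta)\rceil$, $\mu_i=2^{i-k}$, and $b_0=\mu_0u$ with $u\in C$. Given $b_i\in\mu_iC$, let $z_i$ be the fixed point of the contraction $S_i=b_i+(1-\mu_i)T$ of $C$.

For $i<k$, a number of inexact Picard steps depending only on $\delta$ gives a point within $4\delta/\mu_i$ of $z_i$. One more evaluation gives $w_i\in C$ with $\mu_i\|w_i-Tz_i\|\le7\delta$. Put $b_{i+1}=b_i+\mu_iw_i\in\mu_{i+1}C$.

Then $\|S_{i+1}z_i-z_i\|\le7\delta$, so $\mu_{i+1}\|z_{i+1}-z_i\|\le7\delta$. The residuals $\rho_i=z_i-Tz_i=b_i-\mu_iTz_i$ satisfy

$$\|\rho_{i+1}-\rho_i\|=\|\mu_i(w_i-Tz_i)+\mu_{i+1}(Tz_i-Tz_{i+1})\|\le14\delta .$$

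Also $\|\rho_0\|\le\mu_0\le\delta$. Since $\mu_k=1$, the point $z_k=b_k$ is known, and its residual is at most $15k\delta$. $\square$

**Remark 3.11.** Two questions are left open. We do not know whether every space that is not superreflexive has a bounded closed convex set with $\Phi(C,\delta)\ne O(\delta)$ in its original norm. Also, for $\varepsilon=\delta\le D/2$, the bound (3.3) is $\exp(O((D/\delta)\log(D/\delta)))$, with a constant depending on $E$. We do not know whether polynomially many evaluations suffice for (1.3) in every superreflexive space.
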